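# The Exact Error Exponent of Adaptive Data Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A statistic that is insensitive to each data point is close to its expectation, except with probability exponentially small in the sample size $n$. This guarantee can fail when the statistic is chosen after seeing earlier results on the same sample. Bassily et al. (STOC, 2016) showed how to answer nearly $n^2$ adaptively chosen *low-sensitivity queries*. However, once queries outnumber samples, their bound on the failure probability is no longer exponentially small.

We ask how small the failure probability can be. For every fixed accuracy $\alpha\in(0,1/2)$, we determine its exponential rate exactly.

1. For $k$ low-sensitivity queries with $n\ll k\ll n^2$, the optimal failure probability is $e^{-nE_1(\alpha)+o(n)}$. The rate $E_1$ is given by an explicit formula involving only binary KL divergence, and $E_1(\alpha)\sim\frac{8}{3\sqrt3}\alpha^3$ as $\alpha\to0$.
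2. For $k\ll n$ low-sensitivity queries, and for $k\ll n^2$ statistical queries, the rate is the strictly larger number $\frac12\ln\frac1{1-4\alpha^2}$.

The optimal mechanism erases a fixed fraction of the sample, takes the midpoint of the values the query could still have, averages over the erased set, and adds bounded noise. The matching attack works against every mechanism. It has several stages, and each uses the overfitting already achieved to force more.

## 1 Introduction

When a dataset is reused, later questions depend on earlier answers, and the usual concentration inequalities no longer apply. Dwork et al. [DFH+15a] and Hardt and Ullman [HU14] modeled this problem as a game between an analyst and a mechanism that holds the sample. Bassily, Nissim, Smith, Steinke, Stemmer, and Ullman [BNS+16] extended the model from statistical queries to all functions of sensitivity $1/n$. For one such function fixed in advance, McDiarmid's inequality [McD89] bounds the probability of error $\alpha$ by $2e^{-2\alpha^2n}$.

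A main concern of [BNS+16] is the failure probability $\beta$. Their monitor argument shows that differential privacy implies generalization with high probability, and they prove that this implication is tight. Combining it with a bounded noise distribution, Dagan and Kur [DK22] showed that $O(\sqrt{k\log(1/\alpha\beta)}/\alpha^2)$ samples suffice for $k$ queries. For fixed $\alpha$ this gives $\beta=e^{-\Theta(n^2/k)}$, which is $e^{-o(n)}$ when $k\gg n$. The bounds of Blanc [Bla23] and Gribelyuk et al. [GLL+26] for statistical queries also multiply $\sqrt k$ by a power of $\log(1/\beta)$.

Tightness of a transfer theorem does not tell us what the best mechanism can do. In this work we ask for the analogue of McDiarmid's exponent under adaptivity, optimized over all mechanisms, and we compute it.

### 1.1 Overview of Results

**Error Exponents.** Let $\beta^*(n,k,\alpha)$ be the smallest failure probability that can be guaranteed, on every finite universe, when $k$ adaptive queries must all be answered within $\alpha$ from $n$ samples. For a sequence $k=k(n)\ge1$, the *error exponent* is $\lim_n-\frac1n\ln\beta^*(n,k,\alpha)$. Every query ranges over an interval of length at most $1$, so only $\alpha<1/2$ is of interest.

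Let $d(u\|v)=u\ln\frac uv+(1-u)\ln\frac{1-u}{1-v}$. For $\gamma\in[0,1]$ define
$$g_\gamma(u,v)=\frac\gamma2+(1-\gamma)u-v,\qquad I(\gamma,\alpha)=\min\{d(u\|v): u,v\in[0,1],\ g_\gamma(u,v)\ge\alpha\}.$$
The two rates in this paper are
$$E_0(\alpha)=\frac12\ln\frac1{1-4\alpha^2}=\sup_\gamma I(\gamma,\alpha)\qquad\text{and}\qquad E_1(\alpha)=\sup_\gamma\ \gamma\cdot I(\gamma,\alpha).$$

**Theorem 1.1 (Main Theorem).** *Fix $\alpha\in(0,1/2)$.*

1. *If $k=\omega(n)$ and $k=o(n^2)$, the error exponent for low-sensitivity queries is $E_1(\alpha)$.*
2. *If $k=o(n)$, the error exponent for low-sensitivity queries is $E_0(\alpha)$.*
3. *If $k=o(n^2)$, the error exponent for statistical queries is $E_0(\alpha)$.*

We have $0<E_1(\alpha)\le2\alpha E_0(\alpha)$. Thus low-sensitivity queries have a phase transition at $k\approx n$ that statistical queries do not have. After that transition, further queries cost nothing in the exponent until $k\approx n^2$.

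| Query type | Number of queries | From the cited bounds | This work |
|---|---|---|---|
| Either | $k\ll n$ | at least $2\alpha^2$ [DFH+15b] | $E_0(\alpha)\sim2\alpha^2$ |
| Statistical | $n\ll k\ll n^2$ | no positive exponent | $E_0(\alpha)\sim2\alpha^2$ |
| Low sensitivity | $n\ll k\ll n^2$ | no positive exponent | $E_1(\alpha)\sim\frac8{3\sqrt3}\alpha^3$ |
| Either | $k\gg n^2$ | $0$ for $\alpha\le1/3$ [SU15] | — |

*Table 1: Error exponents. The asymptotic forms are for $\alpha\to0$.*

### 1.2 Overview of Techniques

**The Mechanism.** We first build an estimator that erases a $\gamma$ fraction of the sample, and show that its error on a fixed query has exponent at least $I(\gamma,\alpha)$. The proof follows Marton's coupling method [Mar86], with one change. We embed the surviving points into a *longer* independent sample. This lets erasure absorb part of the sampling error, so the two errors do not simply add.

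We then show that adaptivity multiplies the exponent by $\gamma$ and costs nothing more. This uses a pointwise version of Blanc's leave-many-out KL stability [Bla23], which extends a notion of Feldman and Steinke [FS18]. The transfer theorem follows from Finner's generalization of Hölder's inequality [Fin92]. See [EGI21] for earlier generalization bounds based on Hölder's inequality.

**Optimality.** A mechanism that fails with probability $e^{-bn}$ must be accurate for *every* population under which its sample is a large deviation of rate less than $b$. Suppose a feature of the data deviates at rate $K$. If it is hidden among $e^{(1-\gamma)Kn}$ decoys, then the rate for some feature to deviate this much is only $\gamma K$, as in channel resolvability [HV93]. The analyst, however, no longer knows which feature it is. When $\gamma>2\alpha$, it can find out by a reconstruction attack in the style of [DN03]. Rogers et al. [RRST16] earlier used codes to turn a short message about a sample into a large leak by a particular private algorithm.

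One such step does not give the exact exponent. The main idea of our attack is that a feature, once found, leaves the mechanism less room, because its answers must now suit several populations at once. The analyst can then find features hidden with a smaller $\gamma$, and hence a larger $K$. When $b>E_1(\alpha)$, this process continues all the way to $\gamma=0$, where no answer suits all the populations.

**Computational Complexity and Scope.** Our results are information-theoretic. The mechanism takes exponential time, and the attack uses a universe of doubly exponential size. The accuracy $\alpha$ is fixed as $n$ grows. We do not determine the exponent at the boundaries $k=\Theta(n)$ and $k=\Theta(n^2)$.

## 2 Preliminaries

### 2.1 Queries

Let $\mathcal X$ be a finite universe and $P$ a distribution on it, called the *population*. A function is *$\Delta$-sensitive* if changing one argument changes its value by at most $\Delta$.

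- A **low-sensitivity query** is a $1/n$-sensitive function $q:\mathcal X^n\to\mathbb R$. Its population value is $q(P)=\mathbb E_{z\sim P^n}[q(z)]$.
- A **statistical query** is the special case $q(x)=\frac1n\sum_if(x_i)$ with $f:\mathcal X\to[0,1]$.

Maxima and minima of low-sensitivity queries are low-sensitivity queries.

### 2.2 Mechanisms for Adaptive Queries

We use the accuracy game of [BNS+16]. The analyst picks $P$, and the mechanism receives $x\sim P^n$. The analyst then asks $q_1,\dots,q_k$, seeing the answer $a_j$ before choosing $q_{j+1}$. Both parties may be randomized and stateful.

An answer is *accurate for $P$* if $|a_j-q_j(P)|\le\alpha$. The mechanism is *$(\alpha,\beta)$-accurate* if, against every analyst, all answers are accurate for $P$ with probability at least $1-\beta$. Formally, $\beta^*(n,k,\alpha)$ is the supremum over $\mathcal X$ of the infimum of the achievable $\beta$. When bounding the failure probability of a given mechanism, we may assume the analyst is deterministic.

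### 2.3 Leave-Many-Out Stability

For $1\le t<n$, let $T$ denote a uniformly random $t$-element subset of $[n]$, and let $x_T$ be the corresponding subsample.

**Definition 2.1.** An algorithm with output density $p(\cdot\mid x)$ is *$(t,\Lambda)$-stable* if there are probability densities $r(\cdot\mid y)$, for $y\in\mathcal X^t$, such that for every input $x$ and output $o$,
$$p(o\mid x)\le\exp\big(\Lambda+\mathbb E_T[\ln r(o\mid x_T)]\big).$$

This notion composes adaptively. If each of $k$ steps uses fresh randomness and is $(t,\Lambda)$-stable given the previous outputs, then multiplying the $k$ inequalities shows that the transcript is $(t,k\Lambda)$-stable.

### 2.4 The Rate Functions

We will use the bound $|g_\gamma(u,v)-g_{\gamma'}(u,v)|\le|\gamma-\gamma'|/2$ and the following facts.

**Lemma 2.2.** *Let $\alpha\in(0,1/2)$.*

1. *$I(\gamma,\alpha)\le E_0(\alpha)$, with equality at some $\gamma^*\in(0,1)$. Also, $I(\gamma,\alpha)=0$ for $\gamma\ge2\alpha$.*
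2. *$E_1$ is continuous at $\alpha$.*
3. *For every $\gamma\in[0,1]$ there are $0\le v\le u\le1/2$ with $g_\gamma(u,v)\ge\alpha$ and $\gamma\, d(u\|v)\le E_1(\alpha)$.*
4. *$E_1(\alpha)/\alpha^3\to8/(3\sqrt3)$ as $\alpha\to0$.*

*Proof.* Put $v_0=\frac12-\alpha$. The constraint $g_\gamma(u,v)\ge\alpha$ says that $v-v_0\le(1-\gamma)(u-\frac12)$. So the point $(\frac12,v_0)$ is always feasible, and $d(\frac12\|v_0)=E_0(\alpha)$. The gradient of $d$ at this point is $(D_1,-D_2)$, where
$$0<D_1=\ln\frac{1+2\alpha}{1-2\alpha}<D_2=\frac{4\alpha}{1-4\alpha^2}.$$
Let $\gamma^*=1-D_1/D_2$. By convexity of $d$, every feasible point satisfies
$$d(u\|v)\ge E_0(\alpha)+D_2(\gamma-\gamma^*)(u-\tfrac12).\tag{1}$$
This proves the first claim of item 1. For $\gamma\ge2\alpha$, the point $(0,0)$ is feasible, which proves the second.

Each function $I(\gamma,\cdot)$ is convex. Hence $E_1$ is convex and finite on $(0,1/2)$, which gives item 2.

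For item 3, if $\gamma\le\gamma^*$ take $(\frac12,v_0)$, since $\gamma E_0(\alpha)\le\gamma^*I(\gamma^*,\alpha)\le E_1(\alpha)$. If $\gamma>\gamma^*$, take a minimizer in the definition of $I$. It has $u\le\frac12$ by (1). If $v>u$, we may replace $v$ by $u$.

For item 4, write $\gamma=2\alpha\tau$ with $\tau\in[0,1]$, and $u=(1-c)/2$. The constraint becomes $u-v\ge\alpha(1-\tau c)$, and equality is optimal. With equality,
$$\alpha^{-2}d(u\|v)\to\frac{2(1-\tau c)^2}{1-c^2},$$
uniformly in $\tau$ and in $c$ from any compact subset of $(-1,1)$. For small $\eta>0$, the choice $c=(1-\eta)\tau$ makes the limit at most $2(1-\tau^2)+2\eta$. Therefore
$$\limsup_{\alpha\to0}E_1(\alpha)/\alpha^3\le\max_\tau4\tau(1-\tau^2)=8/(3\sqrt3).$$
For $\tau=1/\sqrt3$, the limit has the unique minimizer $c=\tau$, with value $2(1-\tau^2)$. The functions are convex in $c$, so their minima converge to this value. This gives the matching lower bound. ∎

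## 3 From Erasures to Sharp Concentration

In this section we define the estimator and analyze it on a fixed query. Averaging a query over permutations of its arguments preserves its population value and its sensitivity bound. So the mechanism may assume that every query is symmetric.

Fix $1\le t<n$ and let $\gamma=1-t/n$. For $y\in\mathcal X^t$ and $x\in\mathcal X^n$, define
$$h_q(y)=\frac12\Big(\max_{z\in\mathcal X^{n-t}}q(y,z)+\min_{z\in\mathcal X^{n-t}}q(y,z)\Big),\qquad U_q(x)=\mathbb E_T[h_q(x_T)].$$
The function $h_q$ is symmetric and $1/n$-sensitive, and
$$|h_q(y)-q(y,z)|\le\gamma/2\quad\text{for all }y,z.\tag{2}$$

### 3.1 Warmup: The Bias of a Coin

Let $q$ be the mean of $n$ bits. If the sample mean is $u$ and the population mean is $v$, then $U_q=(1-\gamma)u+\gamma/2$. This is the classical shrinkage toward $1/2$ [HL50]. Its error is $g_\gamma(u,v)$, so its worst-case exponent is $I(\gamma,\alpha)$. The next lemma says that no low-sensitivity query is worse than a coin.

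### 3.2 A Concentration Lemma for Low-Sensitivity Queries

**Lemma 3.1.** *For every symmetric low-sensitivity query $q$, every $P$, and every $\alpha\in(0,1/2)$,*
$$\Pr_{x\sim P^n}\big[\,|U_q(x)-q(P)|\ge\alpha+t^{-1/2}\,\big]\le2e^{-nI(\gamma,\alpha)}.$$

*Proof.* By negating $q$, it suffices to show $P^n(A)\le e^{-nI(\gamma,\alpha)}$ for
$$A=\{x:U_q(x)-q(P)\ge\alpha+t^{-1/2}\}.$$
Assume $P^n(A)>0$, and let $\nu$ be $P^n$ conditioned on $A$. Let $y$ consist of the first $t$ coordinates of a draw from $\nu$. Since $\nu$ is exchangeable,
$$\mathbb E[h_q(y)]-q(P)=\mathbb E_\nu[U_q]-q(P)\ge\alpha+t^{-1/2}.\tag{3}$$

*Step 1: a pair $(u,v)$ of small divergence.* Let $\nu_i$ be the conditional law of coordinate $i$ given the earlier ones. Put $\rho=t/n$ and $S_i=\{z:\rho\nu_i(z)>P(z)\}$, and define
$$u=\frac1t\sum_{i\le t}\mathbb E[\nu_i(S_i)],\qquad v=\frac1t\sum_{i\le t}\mathbb E[P(S_i)].$$
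The numbers $\mathbb E[\mathrm{KL}(\nu_i\|P)]$ are nondecreasing in $i$, by exchangeability and convexity. By the chain rule, their sum over $i\le n$ is $\ln(1/P^n(A))$. Data processing and convexity give
$$d(u\|v)\le\frac1t\sum_{i\le t}\mathbb E[\mathrm{KL}(\nu_i\|P)]\le\frac1n\ln\frac1{P^n(A)}.\tag{4}$$

*Step 2: embedding $y$ in an independent sample.* Let $z_1,z_2,\dots$ be independent draws from $P$. We generate $y_1,\dots,y_t$ in order. To generate $y_i$, put $e_i=\rho\nu_i(S_i)-P(S_i)$ and repeat the following trial until $y_i$ is set.

- Read the next unused draw $z$. With probability $\min\{1,\rho\nu_i(z)/P(z)\}$, set $y_i=z$.
- If this did not happen, then with probability $e_i/(1-\rho+e_i)$, draw $y_i$ from $(\rho\nu_i-P)_+/e_i$ and call it *foreign*.

The first branch succeeds with probability $\rho-e_i$. So a trial outputs a given $z'$ with probability
$$\min\{P(z'),\rho\nu_i(z')\}+(\rho\nu_i(z')-P(z'))_+=\rho\nu_i(z').$$
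Thus every trial succeeds with probability exactly $\rho$, and $y$ has the correct law. Given the past, $y_i$ is foreign with probability $e_i/\rho$. The expected number of foreign entries is therefore $n(\rho u-v)$.

The total number of trials has mean $t/\rho=n$ and variance at most $t/\rho^2=n^2/t$. So the expected number of trials after the $n$th is at most $n/\sqrt t$.

*Step 3: comparing the values.* Replace the foreign entries of $y$, and the entries read after trial $n$, by members of $z_1,\dots,z_n$ that were not selected. The result is a subsample of $(z_1,\dots,z_n)\sim P^n$. By (2), symmetry, and the sensitivity of $h_q$,
$$\mathbb E[h_q(y)]-q(P)\le\frac\gamma2+(\rho u-v)+t^{-1/2}=g_\gamma(u,v)+t^{-1/2}.$$
With (3), this shows $g_\gamma(u,v)\ge\alpha$. Hence $d(u\|v)\ge I(\gamma,\alpha)$, and (4) completes the proof. ∎

## 4 From Leave-Many-Out Stability to Accuracy

We now pass to adaptive queries. We prove a transfer theorem, show that adding bounded noise to $U_q$ is stable, and combine the two.

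### 4.1 The Transfer Theorem

Finner's inequality [Fin92] concerns nonnegative functions $f_j$ on a product probability space, where $f_j$ depends only on the coordinates in a set $S_j$. If positive weights $w_j$ satisfy $\sum_{j:\,i\in S_j}w_j=1$ for every coordinate $i$, then $\mathbb E\prod_jf_j^{w_j}\le\prod_j(\mathbb Ef_j)^{w_j}$.

**Theorem 4.1 (Transfer Theorem).** *Let $o$ be the output of a $(t,\Lambda)$-stable algorithm on $x\sim P^n$. If the sets $A_o\subseteq\mathcal X^n$ all satisfy $P^n(A_o)\le\delta$, then*
$$\Pr[x\in A_o]\le e^\Lambda\delta^{1-t/n}.$$

*Proof.* Let $w=1/\binom nt$. Give each function $r(o\mid x_T)$ weight $w$, and give the indicator of $A_o$ weight $1-t/n$. Every coordinate receives total weight $1$. By stability and Finner's inequality,
$$\Pr[x\in A_o]\le e^\Lambda\int\mathbb E_x\Big[\mathbf 1_{A_o}(x)\prod_Tr(o\mid x_T)^w\Big]do\le e^\Lambda\delta^{1-t/n}\int\mathbb E_{y\sim P^t}[r(o\mid y)]\,do.$$
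The last integral equals $1$. ∎

### 4.2 A Stable Mechanism

As in [DK22], we use bounded noise, so the noise alone never causes a failure. For $\sigma\in(0,1]$, let $\psi(z)=\frac1\sigma\cos^2\frac{\pi z}{2\sigma}$ on $[-\sigma,\sigma]$, and let $\psi=0$ elsewhere. This is the classical density of least Fisher information on an interval. As in [Bla23], the comparison density $r$ will include a small uniform component.

**Lemma 4.2.** *Let $h:\mathcal X^t\to\mathbb R$ be symmetric and $1/t$-sensitive. The algorithm that outputs $\mathbb E_T[h(x_T)]+\xi$, with $\xi\sim\psi$, is $(t,225/(\sigma^3t))$-stable.*

*Proof.* Put $\ell^2=\pi^2/(4\sigma^3)$ and $w=\ell^2/t$. The function $\sqrt\psi$ is $\ell$-Lipschitz, and $\psi'$ is $2\ell^2$-Lipschitz. Fix an input $x$ and an output $a$. Consider the functions of $T$ given by $H=h(x_T)$ and $Y=\sqrt{\psi(a-H)}$.

Exchanging one element of $T$ changes $H$ by at most $1/t$ and $Y$ by at most $\ell/t$. The same bounds hold for the martingale increments obtained by revealing the elements of $T$ in random order. Hence $\operatorname{Var}H\le1/t$ and $\operatorname{Var}Y\le w$. Integrating Azuma's inequality gives $\mathbb E(Y-\mathbb EY)^4\le16w^2$. By Taylor's theorem,
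$$p(a\mid x)=\psi(a-\mathbb EH)\le\mathbb E[Y^2]+w.\tag{5}$$

We now compare the right side with a geometric mean. Let $\bar y=\sqrt{\mathbb E[Y^2]}$. Since $0\le\bar y-\mathbb EY\le\sqrt w$, we have
$$\mathbb E(Y-\bar y)^2\le2w\qquad\text{and}\qquad\mathbb E(Y-\bar y)^4\le81w^2.$$
Let $W=Y^2+30w$ and $\mu=\mathbb EW$. Using $(Y+\bar y)^2\le5Y^2+5(Y-\bar y)^2$,
$$\mathbb E\frac{(W-\mu)^2}W=\mathbb E\frac{(Y-\bar y)^2(Y+\bar y)^2}{Y^2+30w}\le10w+\frac{405w^2}{30w}\le24w.$$
The inequalities $e^z\ge1+z$ and $\ln z\ge1-1/z$ then give
$$e^{\mathbb E\ln W}\ge\mu\big(2-\mathbb E[\mu/W]\big)=\mu-\mathbb E\frac{(W-\mu)^2}W\ge\mathbb E[Y^2]+w.\tag{6}$$

All outputs lie in the interval $V=[\min h-\sigma,\max h+\sigma]$, which has length $|V|\le3$. On $V$, define the probability density
$$r(a\mid y)=\frac{\psi(a-h(y))+30w}{1+30w|V|}.$$
By (5) and (6), Definition 2.1 holds with $\Lambda=90w\le225/(\sigma^3t)$. ∎

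### 4.3 Applications

We now show that the exponents in Theorem 1.1 are achievable. Fix $0<\alpha'<\alpha$ and $\gamma\in(0,1)$. Put $\sigma=(\alpha-\alpha')/2$ and $t=\lceil(1-\gamma)n\rceil$. Since $1-t/n$ is within $1/n$ of $\gamma$, Lemma 3.1 gives, for all large $n$ and all $q$ and $P$,
$$\Pr_{x\sim P^n}\big[\,|U_q(x)-q(P)|\ge\alpha-\sigma\,\big]\le2e^{-nI(\gamma,\alpha')}.\tag{7}$$

**Low-Sensitivity Queries, $k=o(n^2)$.** Answer each query $q$ with $U_q(x)+\xi$, using fresh noise. By Lemma 4.2 and composition, the transcript is $(t,o(n))$-stable. Given a transcript $o$, let $A_o$ be the set of samples for which the event in (7) holds for some query in $o$. Then $P^n(A_o)\le2ke^{-nI(\gamma,\alpha')}$. Since $|\xi|\le\sigma$, failure implies $x\in A_o$. Theorem 4.1 bounds the failure probability by $e^{-n\gamma I(\gamma,\alpha')+o(n)}$. Optimizing $\gamma$ and letting $\alpha'\to\alpha$ gives the exponent $E_1(\alpha)$.

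**Low-Sensitivity Queries, $k=o(n)$.** Here we use the description-length argument of [DFH+15b]. Answer with $U_q(x)$ rounded to a multiple of $\sigma$. A deterministic analyst can then ask at most $k(2+1/\sigma)^k=e^{o(n)}$ different queries in total. Apply a union bound to (7), with $\gamma$ chosen so that $I(\gamma,\alpha')=E_0(\alpha')$, and let $\alpha'\to\alpha$.

**Statistical Queries, $k=o(n^2)$.** Use the same $\gamma$ as in the previous case, and answer with $U_q(x)+\xi$. Now $U_q(x)$ equals $\frac tnq(x)$ plus a constant. So for *any* $t'$, it is the average over $t'$-element subsamples of a symmetric $1/t'$-sensitive function. Applying Lemma 4.2 and Theorem 4.1 with $t'=\lceil\zeta n\rceil$ gives the exponent $(1-\zeta)E_0(\alpha')$. Let $\zeta\to0$ and $\alpha'\to\alpha$.

## 5 Optimality

It remains to show that no mechanism does better. The main result of this section is the following.

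**Theorem 5.1.** *Let $\alpha\in(0,1/2)$ and $b>E_1(\alpha)$. There is a constant $C$ such that, for all large $n$, there is a finite universe on which no mechanism is $(\alpha,e^{-bn})$-accurate for $Cn$ low-sensitivity queries.*

The analyst will use a constant number of rounds, and its rule for choosing queries will not depend on the population.

### 5.1 Warmup: One Query

Consider a finite family of populations $P_\theta$. Call a joint law $\mathbb H$ of $(\theta,x)$ *honest* if $x\sim P_\theta^n$ given $\theta$. We use a standard change of measure.

**Lemma 5.2.** *Fix an $(\alpha,\beta)$-accurate mechanism and a rule for choosing queries from previous answers. Let $\mathbb Q$ be any law of $(\theta,x)$, and let $\mathbb H$ be honest. For every $B$,*
$$\Pr_{\mathbb Q}[\text{some answer is inaccurate for }P_\theta]\le\Pr_{\mathbb Q}\big[\mathbb Q(\theta,x)>e^B\,\mathbb H(\theta,x)\big]+e^B\beta.$$

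*Proof.* Given $x$, the transcript has the same law in both experiments. Under $\mathbb H$, the failure probability is at most $\beta$. Sum over the pairs $(\theta,x)$ with $\mathbb Q\le e^B\mathbb H$. ∎

As a first application, let $x$ consist of uniform bits, and ask for the mean. Fix $\alpha'\in(\alpha,1/2)$. Against either population $\mathrm{Bernoulli}(\frac12\pm\alpha')$, the likelihood ratio is $e^{nE_0(\alpha')+o(n)}$ with probability $1-o(1)$. No answer is accurate for both populations. So the exponent is at most $E_0(\alpha')$, even for one statistical query. Letting $\alpha'\to\alpha$ completes parts 2 and 3 of Theorem 1.1.

### 5.2 A Family of Populations

We now prepare the proof of Theorem 5.1. All constants below depend only on $\alpha$ and $b$.

**Parameters.** Choose $\alpha'\in(\alpha,1/2)$ with $E_1(\alpha')<b$, and an integer $R>1/(\alpha'-\alpha)$. Put $\gamma_r=1-r/R$ for $0\le r\le R$.

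For each $r<R$, apply Lemma 2.2(3) to $\gamma_r$ and $\alpha'$. Move the resulting pair slightly toward $(\frac14,\frac18)$, and then perturb its first coordinate to be rational. Since $\gamma_r-\gamma_{r+1}=1/R$, we obtain $0<v_r<u_r<\frac12$ and a constant $\varepsilon>0$ such that, with $K_r=d(u_r\|v_r)$,
$$\gamma_rK_r<b\qquad\text{and}\qquad g_{\gamma_{r+1}}(u_r,v_r)>\alpha+\varepsilon.\tag{8}$$
For the last level, set $u_R=\frac12$, $v_R=\frac12-\alpha'$, and $K_R=d(u_R\|v_R)$. Since $\gamma_R=0$, we also have $\gamma_RK_R<b$.

Choose $L$ so that every $u_rL$ is an integer. Let $\mu_*$ be the uniform distribution on $\mathbb Z_L$. For $a\in\mathbb Z_L$, let $\mu_{r,a}$ spread mass $v_r$ uniformly on the arc $\{a,\dots,a+u_rL-1\}$, and the remaining mass uniformly on its complement. Then
$$\mathrm{KL}(\mu_*\|\mu_{r,a})=K_r\quad\text{for every }a\in\mathbb Z_L.$$
We also write $\mu_{r,*}=\mu_*$.

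For $r<R$, put $c_r=1-2u_r$, and let $C_{r,s}$ be the arc $\{s,\dots,s+c_rL-1\}$. Let $m$ be a large constant, to be fixed in Lemma 5.4, and put $M=Lm$. The only parameters that grow with $n$ are
$$N_r=\big\lfloor e^{(1-\gamma_r)K_rn/L}\big\rfloor.$$

**The Universe.** Form a rooted tree of depth $R$. A node $w$ of depth $r<R$ has one child $(w,l,\varphi)$ for each $l\in[M]$ and each function $\varphi:\mathbb Z_L\to[N_{r+1}]$. A data point consists of the following elements of $\mathbb Z_L$:

- a *label* $\lambda_{\mathrm{root}}$;
- for each node $w$ of depth $r<R$ and each $l\in[M]$, a *sector* $s_{w,l}$ and *symbols* $y_{w,l,j}$ for $j\in[N_{r+1}]$.

The data point assigns a label to every other node by the rule
$$\lambda_{(w,l,\varphi)}=y_{w,l,\varphi(s_{w,l})}.$$

**The Populations.** A *table* $\theta$ has a root entry $\theta_0$ and entries $\theta(w,l,s,j)$, all in $\mathbb Z_L\cup\{*\}$. The entries with the same $(w,l,s)$ form a *row*. The population $P_\theta$ generates a data point from the root down. First it draws $\lambda_{\mathrm{root}}\sim\mu_{0,\theta_0}$. Then, at each node $w$ of depth $r<R$, and independently for each $l$, it does the following.

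1. Draw $s_{w,l}$ uniformly from the $c_rL$ values $s$ with $\lambda_w\in C_{r,s}$.
2. Draw the symbols independently, with $y_{w,l,j}\sim\mu_{r+1,\,\theta(w,l,s_{w,l},j)}$.

Sectors have two purposes. The row $(w,l,s)$ affects only data points whose label $\lambda_w$ lies in the arc $C_{r,s}$. Yet the $L$ rows $(w,l,\cdot)$ together govern the child's label on every data point.

**The Reference Experiment.** Draw a random table $\theta$ as follows. Set $\theta_0=*$. Independently in each row, put one star in a uniformly random position $J(w,l,s)$, and fill the other positions with independent uniform elements of $\mathbb Z_L$. Then draw $x\sim P_\theta^n$.

Call the root *genuine*. If $w$ is genuine, call its $M$ children $(w,l,J(w,l,\cdot))$ genuine. Each genuine node has an *address* $(l_1,\dots,l_r)\in[M]^r$. Under $P_\theta$, the label of a genuine node is uniform, and so is each of its sectors.

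For a genuine node $w'=(w,l,J(w,l,\cdot))$ and $a\in\mathbb Z_L$, the *variant* $\theta^{w',a}$ is obtained by replacing the stars in the $L$ rows $(w,l,\cdot)$ by $a$. For the root, we instead replace $\theta_0$ by $a$. If $w'$ has depth $r$, then under this variant
$$\lambda_{w'}\sim\mu_{r,a},$$
and the rows belonging to $w'$ itself are unchanged. The number of variants is a constant.

### 5.3 From Small Failure Probability to Accuracy for All Variants

**Lemma 5.3.** *Run an $(\alpha,e^{-bn})$-accurate mechanism on the reference sample, with any rule for choosing queries from previous answers. With probability $1-o(1)$, every answer is accurate for the population of every variant.*

*Proof.* It suffices to consider one address and one $a\in\mathbb Z_L$. Let $\theta'$ be the corresponding variant, and let $\mathbb Q$ be the law of $(\theta',x)$. If the address has depth $r$, we will find an honest law $\mathbb H$ such that, with $\mathbb Q$-probability $1-o(1)$,
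$$\mathbb Q(\theta',x)/\mathbb H(\theta',x)\le e^{\gamma_rK_rn+o(n)}.\tag{9}$$
Since $\gamma_rK_r<b$, Lemma 5.2 then finishes the proof.

For the root, let $\mathbb H$ have the same marginal on $\theta'$ as $\mathbb Q$. The ratio is $\prod_i(\mu_*/\mu_{0,a})(\lambda_{\mathrm{root}}(x_i))$. Since $\gamma_0=1$, (9) is the law of large numbers.

For $r\ge1$, let the node be $(w,l,J(w,l,\cdot))$, and write $N=N_r$. The node $w$ is determined by the rows of its proper ancestors, so it can be read from $\theta'$. Let $\mathbb H$ draw a table as in the reference experiment, except that the $L$ rows $(w,l,\cdot)$ consist entirely of uniform elements of $\mathbb Z_L$. Summing over the former positions of the $L$ stars gives
$$\frac{\mathbb Q(\theta',x)}{\mathbb H(\theta',x)}=\prod_{s\in\mathbb Z_L}\Bigg(\frac LN\sum_{j:\ \theta'(w,l,s,j)=a}Z_{s,j}\Bigg),\qquad Z_{s,j}=\prod_{i:\ s_{w,l}(x_i)=s}\frac{\mu_*}{\mu_{r,a}}\big(y_{w,l,j}(x_i)\big).$$

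Condition on the reference table $\theta$, and fix $s$. Each term of the sum with $j\ne J(w,l,s)$ has expectation $1$. By Markov's inequality, these terms total at most $nN$, except with probability $1/n$.

For $j=J(w,l,s)$, the logarithm of $Z_{s,j}$ is a sum of $n$ independent bounded terms. Each has mean $K_r/L$, because $s_{w,l}$ is uniform. So with probability $1-o(1)$, the factor indexed by $s$ is at most
$$Ln+\frac LNe^{K_rn/L+o(n)}=e^{\gamma_rK_rn/L+o(n)}.$$
Multiplying the $L$ factors gives (9). ∎

### 5.4 From Accuracy for All Variants to Finding the Stars

We next show that an analyst who knows a genuine node can locate most of the stars in its rows.

Fix a node $w$ of depth $r<R$ and a value $s\in\mathbb Z_L$. Write $u,v,c$ for the parameters of level $r$, and $\gamma,K,N$ for those of level $r+1$. The complement of $C_{r,s}$ splits into two arcs $A^+$ and $A^-$, each of length $uL$.

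A *box* consists of a set $S\subseteq[M]$ of size $m$ and nonempty sets $B_l\subseteq[N]$ for $l\in S$. A tuple $(j_l)_{l\in[M]}$ is *inside* the box if $j_l\in B_l$ for all $l\in S$. It is *outside* if $j_l\notin B_l$ for all $l\in S$. It may be neither.

Put $\kappa=mK/(cL)$. For $\mathbf j\in\prod_{l\in S}B_l$ and $\mathbf a\in\mathbb Z_L^S$, define two functions of a data point:
$$F_{\mathbf j,\mathbf a}=\sum_{l\in S}\mathbf 1[s_{w,l}=s]\,\ln\frac{\mu_*}{\mu_{r+1,a_l}}(y_{w,l,j_l}),$$
$$f_{\mathbf j,\mathbf a}=\mathbf 1[\lambda_w\in A^+]+\mathbf 1[\lambda_w\in C_{r,s}]\cdot\operatorname{clip}(F_{\mathbf j,\mathbf a}/\kappa).$$
Here $\operatorname{clip}$ is projection onto $[0,1]$. The *box query* is
$$q(x)=\max_{\mathbf j}\ \min_{\mathbf a}\ \frac1n\sum_{i=1}^nf_{\mathbf j,\mathbf a}(x_i).$$
Each $f_{\mathbf j,\mathbf a}$ takes values in $[0,1]$, so $q$ is a low-sensitivity query. It does not depend on the table.

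**Lemma 5.4 (Main Technical Lemma).** *The following holds for a sufficiently large constant $m$ and all large $n$. Suppose $w$ is genuine, and an answer to a box query is accurate for all the variants $\theta^{w,a}$. If $J(w,\cdot,s)$ is inside the box, the answer is greater than $\frac12(1+c(1-\gamma))$. If it is outside, the answer is less than this threshold.*

*Proof.* We use a different variant in each case.

*Inside.* Let $P$ be the population of the variant that gives the event $\lambda_w\in A^-$ probability $v$. Let $\mathbf j$ be the tuple of star positions, and fix any $\mathbf a$. Given a label $\lambda_w\in C_{r,s}$, the $m$ summands of $F_{\mathbf j,\mathbf a}$ are independent, and each has mean $K/(cL)$. They are bounded by a constant that does not depend on $m$. So the conditional expectation of $|F_{\mathbf j,\mathbf a}/\kappa-1|$ is at most $\varepsilon/2$ when $m$ is large. It follows that $\mathbb E_P[f_{\mathbf j,\mathbf a}]\ge1-v-\varepsilon/2$.

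There are $L^m$ choices of $\mathbf a$, and each empirical average has standard deviation at most $n^{-1/2}$. Hence, for large $n$,
$$q(P)\ge1-v-\varepsilon/2-L^mn^{-1/2}\ge1-v-\varepsilon.\tag{10}$$

*Outside.* Let $P$ be the population of the variant that gives the event $\lambda_w\in A^+$ probability $v$. For each $\mathbf j$, choose $a_l=\theta(w,l,s,j_l)$. None of these entries is a star. For this choice, $e^{F_{\mathbf j,\mathbf a}}$ is a likelihood ratio with expectation $1$ under $P$. Therefore
$$\mathbb E_P\big[e^{\kappa\operatorname{clip}(F_{\mathbf j,\mathbf a}/\kappa)}\big]\le\mathbb E_P\big[1+e^{F_{\mathbf j,\mathbf a}}\big]=2.$$
There are at most $N^m$ tuples $\mathbf j$. Apply the bound $\mathbb E\max_{\mathbf j}X_{\mathbf j}\le\ln\sum_{\mathbf j}\mathbb Ee^{X_{\mathbf j}}$ to $X_{\mathbf j}=\kappa\sum_i\operatorname{clip}(F_{\mathbf j,\mathbf a}(x_i)/\kappa)$. When $m$ is large, this gives
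$$q(P)\le v+\frac{m\ln N+n\ln2}{\kappa n}\le v+c(1-\gamma)+\varepsilon.\tag{11}$$

The threshold in the statement is the midpoint of the bounds (10) and (11). By (8), their difference is
$$1-2v-(1-2u)(1-\gamma)-2\varepsilon=2g_\gamma(u,v)-2\varepsilon>2\alpha.$$
So an accurate answer lies on the claimed side of the threshold. ∎

The function $g_\gamma$ in the last display is the one that bounded the error in Lemma 3.1. This is why the two bounds meet.

**Lemma 5.5.** *Given any node $w$ of depth less than $R$, an analyst can ask $O(n)$ queries in one round and output $M$ children of $w$ with the following guarantee. If $w$ is genuine and the answers are accurate for all variants, then at least one of these children is genuine.*

*Proof.* Fix $S\subseteq[M]$ of size $m$, and choose the sets $B_l$ uniformly at random. Consider an ordered pair of tuples that differ at every $l\in S$. With probability $4^{-m}$, the first is inside the box and the second is outside. Restricted to $S$, there are at most $N^{2m}$ such pairs. So some list of $O(4^mm\ln N+1)=O(n)$ boxes separates every pair in this way. We discard any choice with an empty $B_l$, since it separates no pair.

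The analyst asks the queries for these lists, for all $S$ and all $s\in\mathbb Z_L$. For each $s$, it chooses a tuple $\hat J(\cdot,s)\in[N]^M$ that is consistent with the answers in the sense of Lemma 5.4. If there is none, it chooses arbitrarily. It outputs the children $(w,l,\hat J(l,\cdot))$ for $l\in[M]$.

Under the hypotheses, the true tuple $J(w,\cdot,s)$ is consistent. Two consistent tuples cannot be separated by a box on the lists, so they differ in fewer than $m$ places. Taking all $L$ values of $s$ together, fewer than $Lm=M$ indices $l$ have any error. Any remaining index gives a genuine child. ∎

### 5.5 The Attack

*Proof of Theorem 5.1.* The analyst starts at the root. At each internal node it visits, it applies Lemma 5.5 and visits all $M$ resulting children. At each leaf $w$ it visits, it asks the statistical query
$$\mathbf 1\big[\lambda_w\in\{0,\dots,L/2-1\}\big].$$
It visits a constant number of nodes, so it asks $O(n)$ queries in $R+1$ rounds.

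Suppose the mechanism is $(\alpha,e^{-bn})$-accurate, and run it on the reference sample. By Lemma 5.3, for large $n$ there is an outcome in which every answer is accurate for every variant. In this outcome, induction using Lemma 5.5 shows that some visited leaf $w$ is genuine.

The query at that leaf has population value $\frac12-\alpha'$ under $\theta^{w,0}$, and $\frac12+\alpha'$ under $\theta^{w,L/2}$. Since $\alpha'>\alpha$, no answer is accurate for both. This is a contradiction. ∎

If $k=\omega(n)$, Theorem 5.1 applies for every $b>E_1(\alpha)$. Together with Section 4.3, this proves part 1 of Theorem 1.1.
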